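# Exact Instance-wise Robustness Auditing for High-Dimensional Least Squares: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness auditing asks how far a least-squares coefficient can move when $k$ of the $n$ samples are deleted, and how many deletions reverse its sign. In high dimension $d$, existing efficient methods either give no certificate or certify only an approximation, even on well-behaved random data. We rewrite the coefficient as a minimax problem over instance-wise functions, so that a single threshold selects the deleted samples. The margins to this threshold then certify global optimality. For light-tailed covariates, Gaussian noise and $k$ up to about $n/\sqrt d$, our polynomial-time algorithm finds and certifies an exactly optimal deletion set with high probability. For Gaussian covariates, it certifies the exact number of deletions that reverses the sign for budgets up to about $\min\{n,n^{3/2-\delta}/d\}$. Above $n^{3/2}/d$, certifying any polynomial bound would solve the planted sparse vector problem in its conjecturally hard regime.

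## 1 Introduction

Broderick, Giordano and Meager [1] found that the conclusions of prominent empirical studies can be reversed by deleting a tiny fraction of the data. Exhibiting such a deletion proves that a regression is fragile. Proving that it is robust is harder, because all $\binom nk$ deletions must be excluded. On worst-case data this takes time $n^{\Omega(d)}$ under the exponential time hypothesis, even for a fractional relaxation [2].

Rubinstein and Hopkins [3] therefore seek bounds that are valid on every dataset and as tight as possible on well-behaved ones. Their algorithm ACRE is tight up to a factor $1+o(1)$ for $k$ up to about $\min\{n/\sqrt d,\,n^2/d^2\}$. This guarantee does not identify the worst deletion set, and it leaves open where efficient certification ends.

> **Can a high-dimensional regression be audited exactly in polynomial time, and up to what deletion budget?**

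Our approach comes from partial AUC optimization. Shao et al. [4] face a non-decomposable objective over a selected subset of the data. They make it instance-wise with minimax auxiliary variables, and then replace the selection by one threshold. We apply the same two steps to a regression coefficient. Table 1 lists the results.

**Table 1.** Logarithmic factors in the budgets are omitted.

| | Covariates | Budget $k$ | Guarantee | Time |
|---|---|---|---|---|
| [2] | arbitrary | any | fractional relaxation | $n^{O(d^3)}$ |
| ACRE [3] | light-tailed | $\min\{n/\sqrt d,n^2/d^2\}$ | factor $1+\tilde O\big(\frac{d+k\sqrt d}{n}\big)$ | polynomial |
| This paper | light-tailed | $n/\sqrt d$ | exact set, shift and sign-reversal number | polynomial |
| This paper | Gaussian | $\min\{n,n^{3/2-\delta}/d\}$ | exact sign-reversal number; shift up to $o(1)$ of one sample's effect | polynomial |

The contributions are as follows.

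- We give an instance-wise certificate of global optimality that is valid on every dataset.
- We prove that $O(\log k)$ rounds of refitting reach a set at which the certificate is tight. The required separation between samples is proved from the noise model.
- We show that the exponent in $n^{3/2}/d$ is optimal, assuming the planted sparse vector conjecture of Mao and Wein [5].

## 2 Preliminaries

**Notations.** The data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n]$, and $e\in\mathbb R^d$ is the direction of interest. The matrix $X$ has rows $x_i^\top$ and rank $d$. Subscripts by sets select coordinates, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $\ell=\log n$, write $f\lesssim g$ for $f\le \ell^{O(1)}g$, and take $n$ large. Running times count real arithmetic operations.

**Auditing.** For a deleted set $S$, let
$$A_S=\sum_{i\notin S}x_ix_i^\top,\qquad \beta_S=A_S^{-1}\sum_{i\notin S}x_iy_i,\qquad \Phi(S)=n\langle e,\beta_\emptyset-\beta_S\rangle ,$$
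with $\Phi(S)=\infty$ if $A_S$ is singular. The targets are
$$\Delta_k=\max_{|S|=k}\Phi(S),\qquad k_{\rm sign}=\min\{k:\Delta_k\ge\theta\},\qquad \theta=n\langle e,\beta_\emptyset\rangle .$$
Thus $k_{\rm sign}$ is the least number of deletions after which the coefficient is no longer positive. For a negative coefficient, replace $e$ by $-e$.

**Quantities at a set.** When $A_S\succ0$, define
$$g=nXA_S^{-1}e,\qquad r=y-X\beta_S,\qquad K=XA_S^{-1}X^\top .$$
Let $Q$ be $K$ with its diagonal set to zero, and put
$$h=\max_iK_{ii},\qquad \kappa=\max_{i,j}|Q_{ij}|,\qquad B=\|g\|_\infty\|r\|_\infty .$$
Let $\sigma_i=-1$ for $i\in S$ and $\sigma_i=1$ otherwise. We write $g(S)$, $K(S)$ and so on when the set must be named. The hat matrix is $H=K(\emptyset)$.

The following model includes that of [3]. It is used only to prove tightness.

**Assumption 1.** The $x_i$ are i.i.d. with $\mathbb E x_ix_i^\top=\Sigma\succ0$. For fixed constants $a_0,C_0>0$, all unit $v$ and all $t>0$,
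$$\Pr\big[|\langle v,\Sigma^{-1/2}x_i\rangle|>t\big]\le C_0\exp(-t^{a_0}/C_0).$$
The labels are a linear function of $x_i$ plus i.i.d. centered Gaussian noise independent of $X$.

We choose units in which the noise variance and $e^\top\Sigma^{-1}e$ equal $1$. One deletion then typically changes $\Phi$ by order one. The algorithm is not given $\Sigma$, the true coefficients or the noise level.

## 3 Problem Formulation

**Step 1: Instance-wise Reformulation.** The inverse $A_S^{-1}$ couples all retained samples. Two auxiliary vectors remove this coupling.

**Proposition 1.** *Let $F_i(a,b)=\langle a+b,x_i\rangle\,(y_i-\langle b-a,x_i\rangle)$. If $A_S\succ0$, then*
$$n\langle e,\beta_S\rangle=\min_a\max_b\Big\{n\langle e,b-a\rangle+\sum_{i\notin S}F_i(a,b)\Big\},$$
*and $F_i=g_ir_i$ at the saddle point.*

Correcting for the effect of sample $i$ on the saddle point gives its *score*
$$c_i(S)=\frac{g_ir_i}{1-\sigma_iK_{ii}}=\Phi(S\cup\{i\})-\Phi(S\setminus\{i\}).$$
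This is the classical single-deletion formula [6].

**Step 2: Selection by a Threshold.** With the scores frozen, the best deletion set consists of the $k$ largest. Their sum is $\min_s\{ks+\sum_i[c_i-s]_+\}$ [7, 4]. For a $k$-set $S$ and a threshold $s$, define the *margins*
$$\mu_i=\sigma_i\,(s-c_i(S)).$$
Then $ks+\sum_i[c_i-s]_+-\sum_{i\in S}c_i=\sum_i[-\mu_i]_+$. So $\sum_i[-\mu_i]_+$ would bound the suboptimality of $S$ if the scores did not depend on $S$.

**Step 3: The Regularized Certificate.** In [4], monotonicity makes the selected set independent of the auxiliary variables. Here it is not independent of them. We pay for this dependence by charging each sample an amount that grows with the rank of its margin.

Fix $j_0\in[k]$ and sort the margins increasingly. Give the sample of rank $j$ the weight $w_i=\min\{k,\max\{j,j_0\}\}/k$, and let $W$ be the set of samples of rank at most $k$. Let $\rho$ be any number with $\rho\ge\|H_{VV}\|$ for all $|V|\le2k$. The value $\rho=1$ is always allowed. Put
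$$\zeta=\Big\|\Big(\frac{Q_{ij}}{\sqrt{w_iw_j}}\Big)_{i,j\in W}\Big\|,\qquad \lambda=\kappa(1+4k\kappa),\qquad \pi=\zeta+\min\big\{2k\lambda,\ \rho+2\sqrt{kh\lambda}\big\}.$$

**Theorem 1.** *On any dataset, if $|S|=k$, $A_S\succ0$, $h\le1/4$ and $\pi\le1/4$, then*
$$\Phi(S)\le\Delta_k\le\Phi(S)+\sum_{i=1}^n\,[\,8B\pi w_i-\mu_i\,]_+ .\tag{1}$$

The proofs for this section are in Appendix B.

## 4 Auditing Algorithm

The algorithm alternates between refitting the auxiliary variables and thresholding the scores.

> **Algorithm 1.** Input: $X,y,e,k,\rho$.
> 1. Set $S^{(0)}=\emptyset$.
> 2. For $\lfloor\log_2k\rfloor+2$ rounds, let $S^{(t+1)}$ be the indices of the $k$ largest scores $c_i(S^{(t)})$. Call the last set $\hat S$.
> 3. Evaluate the right side of (1) at $\hat S$ for all $j_0\in[k]$ and $s\in\{0,B/n,2B/n,\dots,2B\}$ that meet the conditions of Theorem 1.
> 4. Return $\hat S$, $\underline\Delta_k=\Phi(\hat S)$, and the smallest value $\overline\Delta_k$ found, or $\infty$ if there is none.
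>
> If an inverse or a score is undefined, return the trivial bounds $\pm\infty$.

The algorithm runs in polynomial time, and $\underline\Delta_k\le\Delta_k\le\overline\Delta_k$ always holds. Its convergence depends on two properties.

**Definition 1.** Let $|S|=k$, $L\ge1$ and $\Gamma\ge0$. The pair $(S,s)$ is *$(L,\Gamma)$-separated* if
$$\sum_{i\in T}\mu_i\ge\frac{|T|^2}{Lk}-\Gamma\qquad\text{for all }|T|\le2k .$$
The set $S$ is *$(L,\Gamma)$-decoupled* if $h\le1/4$ and, for all $|U|\le4k$,
$$\|Q_{UU}\|\le\frac14,\qquad B\,|U|\,\|Q_{UU}\|\le\frac{|U|^2}{200Lk}+\Gamma .$$

**Theorem 2.** *Let $(S,s)$ be $(L,\Gamma)$-separated and let $S$ be $(L,\Gamma)$-decoupled. Put $m_*=\sqrt{20Lk\Gamma}$.*

*(a) Every $k$-set $S'$ with $\Phi(S')\ge\Phi(S)$ satisfies $|S'\triangle S|\le m_*$.*

*(b) The output satisfies $|\hat S\triangle S|\le m_*$, and $(\hat S,s)$ is $(2L,43\Gamma)$-separated.*

The proof is in Appendix C.

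## 5 Tightness Analysis

Fix $\delta\in(0,1/3)$. Let $C$ be a sufficiently large constant, depending on $\delta,a_0,C_0$. Under Assumption 1 we consider two regimes.

- **(A)** $d\le n/\ell^C$ and $1\le k\le n/(\ell^C\sqrt d)$.
- **(B)** The $x_i$ are centered Gaussian, $d\le n^{1-\delta}$, and $1\le k\le\min\{n/\ell^C,\ n^{3/2-\delta}/d\}$.

When $n^{1-\delta}<d\le n/\ell^C$, the budgets in (B) are already covered by (A). In (A) we take $\rho=1$. In (B) we compute $\rho$ in polynomial time with the sparse singular value certificate of [8], as described in Appendix D.4.

**Theorem 3.** *With probability $1-o(1)$:*

*(a) in regime (A), $\hat S$ is an optimal deletion set and $\underline\Delta_k=\Delta_k=\overline\Delta_k$;*

*(b) in regime (B), $\overline\Delta_k-\underline\Delta_k\le\ell^{O(1)}k^3d^2/n^4=o(1)$.*

The error in (b) is additive, while $\Delta_k\ge3k$. It is small enough to determine $k_{\rm sign}$ exactly.

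**Theorem 4.** *Let $\bar k$ satisfy (A) or (B). Run Algorithm 1 for all $k\le\bar k$ with the $\rho$ chosen for $\bar k$, and set $\underline\Delta_0=\overline\Delta_0=0$. With probability $1-o(1)$, whatever the true coefficients, one of the following holds:*

- *$\theta\le0$, so $k_{\rm sign}=0$;*
- *$\overline\Delta_{k-1}<\theta\le\underline\Delta_k$ for some $k\le\bar k$, which proves $k_{\rm sign}=k$;*
- *$\overline\Delta_{\bar k}<\theta$, which proves $k_{\rm sign}>\bar k$.*

**Remark 1.** A coefficient within a few standard errors of zero has $k_{\rm sign}=O(\sqrt n)$. At this budget, the approximation guarantee of [3] needs $n\gg d^{4/3}$. Theorem 4 gives the exact answer once $n\ge d\,\ell^{O(1)}$. One difference favors [3]: its guarantee holds for all budgets simultaneously, whereas Theorem 3 holds for each given budget.

## 6 Computational Limit

The *planted sparse vector problem* with density $p$ [5, Problem 1.6] asks to distinguish two distributions on $n\times d$ matrices with error $o(1)$. The null matrix has i.i.d. $N(0,1)$ entries. In the planted matrix, the first column is replaced by a vector $v$ whose entries are independently $0$ with probability $1-p$ and $N(0,1/p)$ otherwise. The result is multiplied on the right by a Haar orthogonal matrix.

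Mao and Wein prove that low-degree polynomial tests fail when $pd$ exceeds $\sqrt n$ by a suitable polylogarithmic factor. They conjecture that all polynomial-time tests fail there.

**Theorem 5.** *Fix $a>0$, and let $d,k\le n/2$ with $k\to\infty$. Suppose a polynomial-time algorithm returns a valid upper bound on $\Delta_k$ whenever $\Delta_k<\infty$. Suppose this bound is at most $n^a$ with probability $1-o(1)$ when $e=e_1$ and $(X,y)$ has i.i.d. $N(0,1)$ entries. Then the planted sparse vector problem with $p=k/(2n)$ is solvable in polynomial time.*

Under the conjecture, no such auditor exists for $k\ge\ell^{O(1)}n^{3/2}/d$. The proof is in Appendix E.

## 7 Conclusion

An instance-wise minimax form with one threshold makes high-dimensional robustness auditing exactly solvable on random data. For Gaussian covariates, $k_{\rm sign}$ is certified exactly below $n^{3/2-\delta}/d$. Slightly above $n^{3/2}/d$, no polynomial bound can be certified if the conjecture of [5] holds. The positive results are unconditional. Our tightness guarantees do not cover budgets within a polylogarithmic factor of $n$, or designs with rare indicator variables.

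## Appendix A. Related Work

**Influential Sets.** First-order and greedy methods [1, 9, 10] propose deletion sets without certifying optimality. Exact methods exist for special designs [11], and for a univariate or residualized ratio objective, which Konrad and Kuschnig [12] solve by repeated top-$k$ selection. The closest work is [3], which expands around the full dataset and bounds the higher-order terms uniformly. We expand around the candidate optimum, where the margins absorb those terms.

**Techniques.** The minimax form in [4] builds on [13]. Our contraction argument follows the pattern of hard-thresholding analyses such as [14]. Lemma 5 is a counting version of the isolation argument of [15, 16]. The connection between sparse singular value certification and planted sparse vectors appears in [8, 17]. Inserting the certificate of [8] into a first-order expansion would give a multiplicative $1+o(1)$ bound in regime (B). The additive $o(1)$ bound and the exactness statements need the margin analysis below.

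## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 1

The quadratic part of the objective is $a^\top A_Sa-b^\top A_Sb$, so its unique stationary point is a saddle point. Stationarity gives $b-a=\beta_S$ and $a+b=nA_S^{-1}e$. There $F_i=g_ir_i$, and $\sum_{i\notin S}g_ir_i=0$ by the normal equations. ∎

### B.2 Changing the Deleted Set

Fix $S$ with $A_S\succ0$. Let $D=\operatorname{diag}(\sigma)$ and $S'=S\triangle T$.

**Lemma 1.** *The matrix $A_{S'}$ is invertible if and only if $J=((D-K)_{TT})^{-1}$ exists. In that case*
$$\Phi(S')-\Phi(S)=g_T^\top Jr_T,\qquad K(S')=K+K_{\cdot T}JK_{T\cdot},$$
*and $K_{ii}(S')=J_{ii}-\sigma_i$ for $i\in T$.*

*Write $D-K=M-E$, where $M$ is any invertible diagonal matrix. Let $\alpha_i=\sigma_i/M_{ii}$ for $i\in T$ and $\alpha_i=1$ otherwise. Then*
$$MJM=M+E+EJE\qquad(\text{all matrices restricted to }T\times T),\tag{2}$$
$$g_i(S')=\alpha_i(g+E_{\cdot T}Jg_T)_i,\qquad K_{ij}(S')=\alpha_i\alpha_j(E+E_{\cdot T}JE_{T\cdot})_{ij}\quad(i\ne j).\tag{3}$$
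*The vector $r$ transforms in the same way as $g$.*

*Proof.* Since $A_{S'}=A_S-X_T^\top D_{TT}X_T$, the determinant lemma gives the invertibility claim. Woodbury's identity gives
$$A_{S'}^{-1}=A_S^{-1}+A_S^{-1}X_T^\top JX_TA_S^{-1}.$$
The normal equations give $\beta_S-\beta_{S'}=A_{S'}^{-1}X_T^\top D_{TT}r_T=A_S^{-1}X_T^\top Jr_T$. These yield the formulas for $\Phi$ and $K$, as well as $g(S')=g+K_{\cdot T}Jg_T$ and $r(S')=r+K_{\cdot T}Jr_T$.

On $T\times T$, expanding $(J^{-1}+E)J(J^{-1}+E)$ proves (2). On the same block,
$$I+KJ=DJ=DM^{-1}(I+EJ),\qquad K+KJK=DJD-D.$$
The remaining claims follow because $K$ and $E$ agree off the diagonal. ∎

**Lemma 2.** *Let $h\le1/4$, $T\subseteq U$ and $\nu=\|Q_{UU}\|\le1/4$. Then $A_{S'}\succ0$, the scores $c_i(S')$ are defined for $i\in U$, and*
$$\Big|\Phi(S')-\Phi(S)-\sum_{i\in T}\sigma_ic_i(S)\Big|\le3B\nu|U|,\qquad \sum_{i\in U}|c_i(S')-c_i(S)|\le10B\nu|U| .$$

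*Proof.* Take $E=Q$. Then $|M_{ii}|\ge3/4$, $\|J\|\le2$ and $c_i(S)=\sigma_ig_ir_i/M_{ii}$. On $T\times T$, the matrix $J-M^{-1}=M^{-1}QJ$ has norm at most $3\nu$. This proves the first bound.

Let $\bar g=g+Q_{\cdot T}Jg_T$, define $\bar r$ likewise, and let $b_i=Q_{iT}JQ_{Ti}$. Lemma 1 gives
$$c_i(S')=\frac{\sigma_i\bar g_i\bar r_i}{M_{ii}\pm b_i},$$
with the plus sign exactly when $i\in T$. For $i\in U$ we have $|b_i|\le2\nu^2\le1/8$. Also $\|\bar g_U-g_U\|\le2\nu\|g_U\|$, and likewise for $r$. By Cauchy–Schwarz, $\sum_U|\bar g_i\bar r_i-g_ir_i|\le5\nu B|U|$. The scores on $U$ therefore change in total by at most
$$\Big(\tfrac85\cdot5\nu+\tfrac{32}{15}\cdot2\nu^2\Big)B|U|\le10B\nu|U|.\qquad∎$$

### B.3 Proof of Theorem 1

Let $|S'|=k$, $T=S\triangle S'$, $m=|T|\ge1$ and $w(T)=\sum_Tw_i$. The choice of weights gives
$$m^2\le4k\,w(T),\qquad |T\setminus W|\le w(T).$$
Since $\sum_T\sigma_i=0$, we have $\sum_T\sigma_ic_i=-\sum_T\mu_i$. It suffices to show that $A_{S'}\succ0$ and
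$$R:=\Phi(S')-\Phi(S)-\sum_T\sigma_ic_i\le8B\pi\,w(T).$$
The product of $m\lambda$ and $4kh/m$ is $4kh\lambda$. By the definition of $\pi$, one of the following two cases therefore holds. Matrices in products are restricted to $T\times T$.

*Case 1: $\zeta+m\lambda\le\pi$.* Take $E=Q$. Then $\|Q_{TT}\|\le m\kappa\le1/4$, so $J$ exists and $\|J\|\le2$. Put $u=M^{-1}g_T$ and $v=M^{-1}r_T$, so that $\|u\|_\infty\|v\|_\infty\le2B$. By (2),
$$R=u^\top Qv+u^\top QJQv .$$
In the first term, pairs inside $W$ contribute at most $2B\zeta w(T)$, and the other pairs at most $4Bm\kappa\,w(T)$. The second term is at most $4Bm^3\kappa^2\le16Bkm\kappa^2w(T)$. Hence $R\le4B(\zeta+m\lambda)w(T)$.

*Case 2: $\zeta+\rho+4kh/m\le\pi$.* Here $\rho\le1/4$ and $A_S\succeq(1-\rho)A_\emptyset$. So $\|K_{TT}\|\le2\rho\le1/2$, $J$ exists and $\|J\|\le2$. Apply (2) with $E=K$, and put $u=Dg_T$, $v=Dr_T$. Since $|g_ir_i-c_i|\le2Bh$,
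$$R\le2Bhm+u^\top(K+KJK)v\le2Bhm+2\sqrt{u^\top Ku\cdot v^\top Kv}.$$
Splitting $u$ into its parts inside and outside $W$ gives
$$u^\top Ku\le\|u\|_\infty^2\big(2hm+2\zeta w(T)+4\rho\,w(T)\big),$$
and the same holds for $v$. Hence $R\le8B(\zeta+\rho+4kh/m)w(T)$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

All margins and signs $\sigma_i$ refer to $(S,s)$.

(a) Let $T=S'\triangle S$ and $m=|T|$. Lemma 2 and Definition 1 give
$$\frac{m^2}{Lk}-\Gamma\le\sum_T\mu_i\le\frac{3m^2}{200Lk}+3\Gamma,$$
so $m\le m_*$.

(b) By Lemma 2, all scores are defined at every $S'$ with $|S'|\le k$. If $S'\triangle S\subseteq U$ and $|U|\le4k$, then
$$\sum_{i\in U}|c_i(S')-c_i(S)|\le\frac{|U|^2}{20Lk}+10\Gamma.\tag{4}$$
Let $T_t=S^{(t)}\triangle S$ and $m_t=|T_t|$. The selection rule gives $\sum_{T_{t+1}}\sigma_ic_i(S^{(t)})\ge0$. Applying (4) with $U=T_t\cup T_{t+1}$ yields
$$\frac{m_{t+1}^2}{Lk}-\Gamma\le\sum_{T_{t+1}}\mu_i\le\frac{(m_t+m_{t+1})^2}{20Lk}+10\Gamma.\tag{5}$$
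If $m_{t+1}>m_t/2$, then (5) forces $m_{t+1}\le m_*$. Since $m_0=k$ and the $m_t$ are integers, the last two iterates are both within distance $m_*$ of $S$.

Let $\hat T=\hat S\triangle S$. Now (5) gives $\sum_{\hat T}\mu_i\le14\Gamma$. Separation gives $\sum_{\hat T}[-\mu_i]_+\le\Gamma$, so $\sum_{\hat T}[\mu_i]_+\le15\Gamma$.

Passing from $S$ to $\hat S$ reverses the signs on $\hat T$ and perturbs the scores as in (4). For $|T|\le2k$, the margins of $(\hat S,s)$ thus sum over $T$ to at least
$$\frac{|T|^2}{Lk}-\Gamma-30\Gamma-\frac{(|T|+m_*)^2}{20Lk}-10\Gamma\ \ge\ \frac{|T|^2}{2Lk}-43\Gamma.\qquad∎$$

### C.2 The Size of the Certified Gap

**Lemma 3.** *Let $(S,s)$ be $(L,\Gamma)$-separated, with $16B\pi L\le1$ and $j_0^2\ge2Lk\Gamma$. Then the sum in (1) is at most $\Gamma+j_0^2/k$. It is zero if $j_0=1$.*

*Proof.* Let $\mu_{(j)}$ be the $j$-th smallest margin. For $j_0\le j\le k$, averaging the $j$ smallest gives
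$$\mu_{(j)}\ge\frac j{Lk}-\frac\Gamma j\ge\frac j{2Lk}\ge8B\pi\frac jk .$$
These ranks contribute nothing to (1). Neither do ranks above $k$, whose margins are at least $\mu_{(k)}$ and whose weights are $1$. For ranks below $j_0$, the negative parts of the margins sum to at most $\Gamma$, and each charge $8B\pi w_i$ is at most $j_0/k$. ∎

## Appendix D. Proofs for Section 5

Whitening the covariates, transforming $e$ accordingly, and subtracting the true linear function leave $g,r,K,\Phi$ unchanged. So assume $\Sigma=I$, $e=e_1$ and $y\sim N(0,I)$. Let $\xi$ be the first column of $X$. Put
$$\varepsilon=\sqrt{\frac dn}+\frac{k\sqrt d}n\ \ \text{in (A)},\qquad \varepsilon=\sqrt{\frac dn}+\sqrt{\frac kn}+\frac{kd}{n^{3/2}}+n^{-c_\delta}\ \ \text{in (B)},$$
where $c_\delta>0$ comes from Fact 1 below. Then $\varepsilon\le4\ell^{-C/2}$.

Fix a constant $q\ge1$. Exponents hidden in $\lesssim$ may depend on $q$ but never on $C$. Choosing $C$ last makes every quantity $\lesssim\varepsilon$ smaller than any required inverse power of $\ell$.

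### D.1 Regular Sets

Call $S$ *regular* if $A_S\succ0$ and
$$\|g(S)-\xi\|_\infty+\|r(S)-y\|_\infty\lesssim\varepsilon,\qquad h\lesssim d/n,\qquad\kappa\lesssim\sqrt d/n .$$

**Lemma 4.** *On an event $\mathcal E$ of probability $1-O(n^{-5})$, the following hold.*

*(a) $\|\xi\|_\infty\lesssim1$, $\|y\|_\infty\le\ell$, $\max_i\|x_i\|^2\lesssim d$ and $\|A_\emptyset/n-I\|\lesssim\sqrt{d/n}$. Moreover, $\xi_iy_i\ge5$ for $\Omega(n)$ indices.*

*(b) The empty set is regular.*

*(c) If $S$ is regular and $|T|\sqrt d/n\lesssim\varepsilon$, then $S\triangle T$ is regular.*

*Proof.* (a) The first three bounds follow from the tail assumption and a union bound over coordinates. The fourth is the matrix Bernstein inequality, applied after truncating at the third bound. Since $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^4=O(1)$, Paley–Zygmund gives $\Pr[|\xi_i|\ge1/2]=\Omega(1)$. Hence $\Pr[\xi_iy_i\ge5]=\Omega(1)$, and a Chernoff bound gives the last claim.

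(b) Part (a) gives $H_{ii}\lesssim d/n$. We have $x_i^\top A_\emptyset^{-1}=(1-H_{ii})x_i^\top A_{\{i\}}^{-1}$. The vectors $(nA_{\{i\}}^{-1}-I)e$ and $A_{\{i\}}^{-1}x_j$, for $j\ne i$, are independent of $x_i$. Their norms are $\lesssim\sqrt{d/n}$ and $\lesssim\sqrt d/n$, respectively. The tail assumption now gives the bounds on $g$ and $\kappa$. Finally, $y_i-r_i=(Hy)_i$ is $N(0,H_{ii})$ given $X$.

(c) Use Lemma 1 with $E=Q$. Here $\|J\|\le2$ and $|\alpha_i-1|\le2h$. Each entry of $Q_{\cdot T}Jg_T$ is at most $2|T|\kappa\|g\|_\infty$ in absolute value, and likewise for $r$. Each entry of $Q_{\cdot T}JQ_{T\cdot}$ is at most $2|T|\kappa^2\le\kappa$ in absolute value. Also $K_{ii}(S\triangle T)\le h+2h^2+2|T|\kappa^2$. ∎

We chain part (c) only a bounded number of times. On $\mathcal E$, a regular set satisfies $3\le B\lesssim1$ and $\max_i|c_i(S)-\xi_iy_i|\lesssim\varepsilon$.

### D.2 The Noise Separates the Optimum

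Put $\Lambda=\ell^{q+4}$ and $L=8\Lambda$.

**Lemma 5.** *On $\mathcal E$, outside an event of conditional probability at most $\ell^{-q}$ given $X$, the following holds. Every regular $k$-set $S^*$ attaining $\Delta_k$ has a threshold $s^*\in[3,\max_ic_i(S^*)]$ such that $(S^*,s^*)$ is $(L,\Gamma)$-separated with $\Gamma\lesssim k^3d^2/n^4$. In regime (A) one may take $\Gamma=0$.*

*Proof.* **Counting near-ties.** Condition on $X$. Let $\mathcal G$ be the family of $k$-sets with $A_S\succ0$ and $\|g(S)-\xi\|_\infty\le1/(2\ell)$. It depends only on $X$ and contains every regular $k$-set, so we may assume it is nonempty. For each $i$ with $|\xi_i|\ge1/\ell$, define
$$\gamma_i=\max_{S\in\mathcal G,\ i\in S}\Phi(S)-\max_{S\in\mathcal G,\ i\notin S}\Phi(S).$$
Let $N(t)$ count those with $|\gamma_i|\le t$. If one of the two families is empty, then $\gamma_i$ is infinite and is not counted.

The difference $\gamma_i$ is unchanged if we replace $\Phi(S)$ by
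$$-n\langle e,\beta_S\rangle=-\sum_{j\notin S}g_j(S)y_j.$$
After this replacement the first maximum does not depend on $y_i$. Suppose $\xi_i>0$; the other case is symmetric. With the other labels fixed, $\gamma_i$ is continuous and increases in $y_i$ at rate at least $1/(2\ell)$. Let $y^*$ be its zero. Then $|\gamma_i|\le t$ implies $|y_i-y^*|\le2\ell t$, and $y_i>y^*$ implies $\gamma_i>0$.

Let $t\le\ell^{-2}$. If $|y^*|\le\ell$, the Gaussian density varies by a bounded factor on $[y^*-2/\ell,\,y^*+2/\ell]$. If $|y^*|>\ell$, it is smaller than $n^{-2}$ there. In both cases,
$$\Pr[|\gamma_i|\le t]\le O(\ell^2t)\Pr[\gamma_i>0]+t/n .$$
At most $k$ indices have $\gamma_i>0$, so $\mathbb EN(t)=O(\ell^2kt)$.

Apply Markov's inequality at level $\Lambda kt/2$ to the $O(\ell)$ values $t=2^{-j}\ell^{-2}\ge n^{-2}$. At the smallest of them the level is below $1$. So, with probability at least $1-\ell^{-q}$,
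$$N(t)\le\Lambda kt\qquad\text{for all }0<t\le\ell^{-2}.\tag{6}$$

**Passing to margins.** At $S^*$, let $s^*$ be the midpoint of $\min_{i\in S^*}c_i$ and $\max_{j\notin S^*}c_j$. The smallest margin is then attained both inside and outside $S^*$. Let $\chi=6B\kappa\lesssim\sqrt d/n$.

By Lemma 2, swapping $i\in S^*$ with $j\notin S^*$ lowers $\Phi$ by $\mu_i+\mu_j$, up to an error of at most $\chi$. Optimality therefore gives $\mu_i\ge-\chi/2$ for all $i$. More than $k$ scores exceed $4$, so $s^*\ge3$.

All these swaps are regular by Lemma 4(c), and hence lie in $\mathcal G$. Swapping $i$ with the smallest-margin sample on the other side shows that $|\gamma_i|\le2\mu_i+\chi$ whenever $|\xi_i|\ge1/\ell$. This last condition holds if $\mu_i\le1/2$, because then $c_i\ge5/2$ and $\xi_iy_i\ge2$.

Now (6) implies $2\mu_{(j)}+\chi\ge j/(\Lambda k)$ for all $j\le2k$. For $|T|=m\le2k$ we obtain
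$$\sum_T\mu_i\ge\frac{m^2}{4\Lambda k}-\frac{m\chi}2 .$$
If $4\Lambda k\chi\le1$, which is always the case in (A), this gives $(L,0)$-separation. Otherwise it gives $(L,\Gamma)$-separation with
$$\Gamma=\Lambda k\chi^2\le16\Lambda^3k^3\chi^4\lesssim k^3d^2/n^4.\qquad∎$$

### D.3 Proof of Theorem 3(a)

We first handle the grid of thresholds, in both regimes. If $S^*$ and $\hat S$ are regular, then $0\le s^*\le\max_ic_i(\hat S)+1\le2B(\hat S)$. Some grid point is therefore within $B(\hat S)/n\le1/(4Lk)$ of $s^*$. If $(\hat S,s^*)$ is $(2L,43\Gamma)$-separated, then
$$(\hat S,s)\text{ is }(4L,43\Gamma)\text{-separated for some grid point }s.\tag{7}$$

In regime (A), every $k$-set is regular by Lemma 4. By Lemma 5, a maximizer $S^*$ is $(L,0)$-separated. It is also $(L,0)$-decoupled, since $\|Q_{UU}\|\le|U|\kappa$ and $k\kappa\lesssim\varepsilon$. Theorem 2 gives $\hat S=S^*$, and (7) holds with $\Gamma=0$.

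Take $j_0=1$. The Frobenius norm gives $\zeta\le\kappa\sum_{j\le k}k/j\lesssim\varepsilon$. Also $k\lambda\lesssim\varepsilon$, so $\pi\lesssim\varepsilon$. By Lemma 3, the sum in (1) is zero. ∎

### D.4 Proof of Theorem 3(b)

We use the following case of [8, Theorem 1.5 and the quantitative bound stated after it]. That bound is of order $\sqrt\eta+\sqrt\eta\,(d^2/n)^{1/4}d^{\epsilon}$, for any fixed $\epsilon>0$.

**Fact 1.** *For each $\delta\in(0,1/3)$ there are $c_\delta>0$ and a polynomial-time algorithm that, given any $G\in\mathbb R^{n\times d}$ and $\eta$, outputs an upper bound on $\max_{|V|\le\eta n}\|G_V\|^2/n$. Suppose $G$ is standard Gaussian, $n^{1/3}\le d\le n^{1-\delta}$, $d^{-1/2}\le\eta=o(1)$ and $\eta^2d^2\le n^{1-\delta}$. Then the output is $\lesssim\sqrt\eta+n^{-c_\delta}$ with probability $1-o(1)$.*

**Step 1: Computing $\rho$.** Take a uniformly random orthonormal basis of the column span of $X$. Multiply it on the right by $(G_0^\top G_0)^{1/2}$, where $G_0$ is a fresh $n\times d$ standard Gaussian matrix. Append fresh Gaussian columns until there are $d'=\max\{d,\lceil n^{1/3}\rceil\}$, and call the result $G$.

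On every dataset the span of $G$ contains that of $X$, so $\|H_{VV}\|\le\|G_V\|^2/\sigma_{\min}(G)^2$. Fact 1 with $\eta=\max\{2k/n,d'^{-1/2}\}$ thus gives a valid $\rho$. In regime (B), $G$ is standard Gaussian, so $\rho\lesssim\varepsilon$ with probability $1-o(1)$.

**Step 2: Decoupling.** Let $E=H-(d/n)I$. For a fixed unit vector $v$, the variable $v^\top Hv$ has the $\mathrm{Beta}(d/2,(n-d)/2)$ law. Chi-square tail bounds give $|v^\top Ev|=O((\sqrt{dt}+t)/n)$ with probability $1-O(e^{-t})$, for $1\le t=o(n)$. A union bound over $1/4$-nets of all supports gives
$$\|E_{UU}\|\lesssim\big(\sqrt{|U|d}+|U|\big)/n\qquad\text{for all }|U|\le8k .$$
We add this to $\mathcal E$.

Let $|V|\le m$ and $|V'|\le m'$, where $1\le m\le m'\le4k$. We claim that $\|E_{VV'}\|\lesssim\sqrt{m'(d+m)}/n$. If $m'\le d$, take $U=V\cup V'$. If $m'>d$, use $\|H_{VV'}\|^2\le\|H_{VV}\|\,\|H_{V'V'}\|$.

Now apply (3) at the empty set with this $E$ and $T=S$, where $|S|\le k$. We have $\|J\|\le2$ and $|\alpha_i|\le2$. The second-order term has norm $\lesssim k\sqrt{(d+m)(d+m')}/n^2$ on $V\times V'$. The diagonal entries that must be removed are bounded by the case $m=m'=1$. Hence
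$$\|Q_{VV'}(S)\|\lesssim\frac{\sqrt{m'(d+m)}}n+\frac{kd}{n^2}.\tag{8}$$
For a regular $k$-set and $|U|=m$, this gives
$$Bm\|Q_{UU}\|\lesssim\frac{m^{3/2}\sqrt d}n+\frac{m^2}n+\frac{mkd}{n^2}.$$
The middle term is $(k/n)\cdot m^2/k$, and Young's inequality applies to the other two. So every regular $k$-set is $(2L,\Gamma_1)$-decoupled, with $\Gamma_1\lesssim k^3d^2/n^4$.

**Step 3: The optimum is regular.** In this regime an arbitrary $k$-set need not be regular. We locate the optimum by comparison with a one-dimensional problem.

Write $x_i=(\xi_i,z_i)$. Let $S^\circ$ be an optimal $k$-set for the regression of $y$ on $\xi$ alone, and let $g^\circ,r^\circ,c^\circ$ be its quantities in that regression. These are functions of $(\xi,y)$, so they are independent of the $z_i$. The one-dimensional problem lies in regime (A), and we add its event from Lemma 4 to $\mathcal E$. In that problem, $S^\circ$ is regular. It is also $(L,0)$-separated, outside an event of conditional probability at most $\ell^{-q}$ given $X$.

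In the full problem, the normal equations give
$$g(S^\circ)=g^\circ-XA_{S^\circ}^{-1}v(g^\circ),\qquad r(S^\circ)=r^\circ-XA_{S^\circ}^{-1}v(r^\circ),\qquad v(a)=\sum_{j\notin S^\circ}a_j\,(0,z_j).$$
Fix $i$ and $a\in\{g^\circ,r^\circ\}$. Let $A'=A_{S^\circ\cup\{i\}}$, and let $v'$ be $v(a)$ without its $i$-th term. By Step 2, $A'\succeq nI/2$. Given $(\xi,y)$, the vector $v'$ is Gaussian and $\|v'\|\lesssim\sqrt{nd}$.

The vectors $u=A'^{-1}v'$ and $u=A'^{-1}x_j$, for $j\ne i$, are independent of $z_i$. So each satisfies $|x_i^\top u|\lesssim\|u\|$. These Gaussian bounds fail with total probability $O(n^{-10})$, and we add them to $\mathcal E$.

The row vector $x_i^\top A_{S^\circ}^{-1}$ equals $x_i^\top A'^{-1}$ times a scalar in $(0,1]$. Therefore
$$|x_i^\top A_{S^\circ}^{-1}v(a)|\lesssim\sqrt{d/n}+d/n,\qquad |K_{ij}(S^\circ)|\lesssim\sqrt d/n,\qquad K_{ii}(S^\circ)\lesssim d/n .$$
Thus $S^\circ$ is regular in the full problem, and $\|c(S^\circ)-c^\circ\|_\infty\lesssim\sqrt{d/n}$. By Young's inequality it is $(2L,\Gamma_0)$-separated there, with $\Gamma_0\lesssim kd/n$.

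Since also $\Gamma_1\lesssim kd/n$, Theorem 2(a) shows that every maximizer $S^*$ satisfies $|S^*\triangle S^\circ|\lesssim k\sqrt{d/n}$. Finally,
$$k\sqrt{d/n}\cdot\sqrt d/n=kd/n^{3/2}\le\varepsilon,$$
so $S^*$ is regular by Lemma 4(c).

**Step 4: The certificate is tight.** By Lemma 5 and Step 2, $S^*$ is $(L,\Gamma)$-separated and $(L,\Gamma)$-decoupled, with $\Gamma\lesssim k^3d^2/n^4$. Theorem 2(b) gives $|\hat S\triangle S^*|\lesssim k^2d/n^2\le k\sqrt{d/n}$. So $\hat S$ is regular, and (7) holds.

Take $j_0=\lceil\ell^{C'}k^2d/n^2\rceil$, where the constant $C'$ is chosen before $C$. Split $W$ into $O(\ell)$ blocks by rank, with block $a\ge0$ ending at rank $\min\{m_a,k\}$, where $m_a=2^aj_0$. Block $a$ has at most $m_a\le2k$ elements, each of weight at least $m_a/(2k)$. By (8), for $a\le b$ the $(a,b)$ block of the matrix defining $\zeta$ has norm
$$\lesssim\frac k{\sqrt{m_am_b}}\Big(\frac{\sqrt{m_b(d+m_a)}}n+\frac{kd}{n^2}\Big)\le\sqrt{\frac{k^2d}{n^2j_0}}+\frac kn+\frac{k^2d}{n^2j_0}.$$
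Hence $\zeta\lesssim\ell^{-C'/2}+\varepsilon$, with a hidden exponent independent of $C'$. Moreover, $\rho\lesssim\varepsilon$ and
$$kh\lambda\lesssim kd^{3/2}/n^2+k^2d^2/n^3\le2\varepsilon^2.$$

Choosing first $C'$ and then $C$ large gives $64B\pi L\le1$, $j_0^2\ge344Lk\Gamma$ and $j_0\le k$. So Lemma 3 applies to (7). The gap is zero if $j_0=1$. Otherwise it is at most
$$43\Gamma+j_0^2/k\lesssim k^3d^2/n^4=(k/n)(kd/n^{3/2})^2\le\varepsilon^4.\qquad∎$$

### D.5 Proof of Theorem 4

**Validity.** It suffices to show that $\Delta_k$ is nondecreasing on every dataset. Suppose $\Delta_k<\infty$ and $|S|=k-1$. Then $K_{ii}<1$ for all $i\notin S$, and $\sum_{i\notin S}g_ir_i=0$. So some $i\notin S$ has $c_i(S)\ge0$, which gives $\Delta_k\ge\Phi(S)$.

**Increments.** Define $\varepsilon$ using $\bar k$, and intersect the events $\mathcal E$ over all $k\le\bar k$. At the empty set, $\|Q_{UU}\|\lesssim\varepsilon$ for $|U|\le4\bar k$ in both regimes. We apply Lemma 2 there twice, for $k<\bar k$.

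First let $S$ attain $\Delta_k$. Choose a set $V$ of $k+1$ indices outside $S$ with $c_i(\emptyset)\ge4$. Taking $U=S\cup V$ shows that $c_i(S)\ge3$ for some $i\in V$.

Next let $S$ attain $\Delta_{k+1}$. Taking $U=S$ shows that $c_i(S)\le2B(\emptyset)+1$ for some $i\in S$. Thus, on $\mathcal E$,
$$3\le\Delta_{k+1}-\Delta_k\le D_0,\tag{9}$$
where $D_0$ is a power of $\ell$ that does not depend on $q$.

Let $\omega_k=\min\{D_0,\overline\Delta_k-\underline\Delta_k\}$. By (9), and by Theorem 3 at $\bar k$, apart from an event of probability $o(1)$ the theorem can fail only if
$$|\theta-\Delta_k|\le\omega_k\quad\text{for some }k\le\bar k.\tag{10}$$
Indeed, one of $k_{\rm sign}-1$, $k_{\rm sign}$ or $\bar k$ is then such an index.

**Independence.** Condition on $X$ and $\rho$. With probability $1-o(1)$ they satisfy all of the following:

- $n/2\le\|g(\emptyset)\|^2\le2n$;
- $\|H_{SS}\|\le1/2$ for all $|S|\le\bar k$;
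- $\Pr[\mathcal E^c\mid X]\le n^{-2}$;
- $\rho\lesssim\varepsilon$, in regime (B).

The quantities $\Delta_k$ and $\omega_k$ depend on $y$ only through $(I-H)y$. The variable $\theta$ is Gaussian and independent of $(I-H)y$, with density at most $n^{-1/2}$. The true coefficients affect only its mean.

By Lemma 1 at the empty set, each $\Delta_k$ is a $3\sqrt n$-Lipschitz function of $y$. By Gaussian concentration, with probability $1-o(1)$ the event $\mathcal E$ holds and $\theta$ and all $\Delta_k$ are within $\ell\sqrt n$ of their means. On this event, any index satisfying (10) lies in the nonrandom set
$$\mathcal K=\{k\le\bar k:\ |\mathbb E\Delta_k-\mathbb E\theta|\le3\ell\sqrt n\}.$$
On the same event, the values $\Delta_k$ for $k\in\mathcal K$ lie in an interval of length $8\ell\sqrt n$. So (9) gives $|\mathcal K|\le3\ell\sqrt n$.

By independence and the conditional bounds of D.3 and D.4, the probability of (10) is at most
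$$o(1)+\sum_{k\in\mathcal K}\frac{2\,\mathbb E\omega_k}{\sqrt n}\le o(1)+6\ell\big(\ell^{O(1)}\varepsilon^4+3D_0\ell^{-q}\big).$$
This is $o(1)$ when first $q$ and then $C$ are chosen large. ∎

## Appendix E. Proof of Theorem 5

Given an instance $X_0$, let $\tau=n^{-a-2}$ and $X=\sqrt{1-\tau^2}X_0+\tau G$, where $G$ is a fresh standard Gaussian matrix. Draw $y\sim N(0,I)$. Almost surely every $A_S$ with $|S|=k$ is invertible, so the auditor's bounds are valid. Run it on $(X,y)$ and on $(X,-y)$. Answer "null" exactly when $A_\emptyset\succeq I$ and both outputs are at most $n^a$.

Under the null, $X$ is standard Gaussian, so the answer is correct with probability $1-o(1)$.

Under the planted distribution, $X_0u=v$ for a uniformly random unit vector $u$. With probability $1-o(1)$, the support of $v$ lies in some $k$-set $S$, $|u_1|\ge1/n$, and $\|Gu\|^2\le2n$. Then $u^\top A_Su\le2n\tau^2$, and Cauchy–Schwarz gives
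$$e_1^\top A_S^{-1}e_1\ge\frac{u_1^2}{u^\top A_Su}\ge\frac{n^{2a+1}}2 .$$
Given $X$ and $S$, the variable $\Phi(S)$ is centered Gaussian with variance $n^2e_1^\top(A_S^{-1}-A_\emptyset^{-1})e_1$. If $A_\emptyset\succeq I$, this variance is at least $n^{2a+2}$, so $|\Phi(S)|>n^a$ with probability $1-o(1)$. Replacing $y$ by $-y$ negates $\Phi(S)$. One of the two valid upper bounds therefore exceeds $n^a$, and the test answers "planted". ∎
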